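# Polynomially Many Ellipsoids Suffice: Near-Optimal Robust Decisions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-averse decision-maker wants a policy together with a small certificate that bounds its loss with probability $1-\alpha$. Over a continuous decision space this is a nonconvex problem of Value-at-Risk type. Conformal Robustness Control (CRC) approaches it by gradient descent over parametrized prediction sets. This leaves open how much the parametrization loses, and whether the optimum can be computed. We answer both questions for arbitrary log-concave noise in $\mathbb R^q$ and losses that are affine in the label and convex in the decision. A single list of $q^{\mathrm{poly}(1/(\alpha\varepsilon))}$ translates and dilates of the covariance ellipsoid is $\varepsilon$-optimal among all prediction sets, simultaneously for all such problems. The list can be computed, which gives a polynomial-time approximation scheme for the optimal policy, with distribution-free finite-sample robustness. The key step shows that the errors in Stein's lemma, over all directions, have polynomial covering numbers. We also prove that inverse-polynomial accuracy is NP-hard, and that constant accuracy is NP-hard for general noise.

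## 1 Introduction

In portfolio selection and energy storage, a decision is made before prices are known, and it must come with a credible bound on the loss. Given a covariate $X$, the decision-maker chooses $z(X)$ and announces a *risk certificate* $r(X)$. The label $Y\in\mathbb R^q$ is then revealed, and the loss $\phi$ should satisfy

$$\mathbb P\{\phi(Y,z(X))\le r(X)\}\ge1-\alpha.\tag1$$

The best achievable performance is the value of the Risk Averse Decision Policy Optimization (RA-DPO) problem of Kiyani et al. (2025):

$$\mathrm{OPT}=\inf\{\mathbb E[r(X)]:\ (z,r)\text{ satisfies (1)}\}.\tag2$$

Conditional Robust Optimization (CRO) obtains $z$ and $r$ by minimizing the worst-case loss over a prediction set. Hu et al. (2026) observed that requiring this set to cover $Y$ is wasteful. Their method, CRC, trains ellipsoids or boxes directly under (1). They proved that unrestricted sets attain OPT, and that an exact empirical minimizer competes with the best set in its parametric class.

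Two gaps separate these results from a solution of (2). Nothing bounds the distance between a manageable class of sets and OPT. The training problem is also nonconvex, so the minimizer in the theory need not be what the algorithm finds. We close both gaps for all log-concave noise laws, with no symmetry or independence assumption. The contributions are as follows.

(1) We prove that a list of polynomially many ellipsoids, depending only on the noise law, is $\varepsilon$-optimal for every convex decision problem whose loss is affine in the label (Theorem 3.1). The ellipsoids differ only in center and radius. Their coverage tends to zero with the dimension.

(2) We prove a structural theorem behind this fact. Stein's lemma holds for a log-concave vector in every direction, up to a correction taken from a list of polynomial size (Theorem 3.2).

(3) We obtain a polynomial-time approximation scheme for (2). Its output satisfies (1) in finite samples even when the working model is wrong (Theorem 4.1).

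(4) We show that the scheme cannot be made fully polynomial, and cannot be extended to arbitrary noise, under standard complexity assumptions (Theorem 5.1).

## 2 Related Works

A linear chance constraint at level $\alpha\le1/2$ is a second-order cone constraint under Gaussian noise (Kataoka, 1963), and it is convex under symmetric log-concave noise (Lagoa et al., 2005). For general laws, chance-constrained programs are NP-hard (Luedtke et al., 2010). They are usually replaced by conservative approximations (Nemirovski & Shapiro, 2006; Jiang & Xie, 2022). Daskalakis et al. (2014) and De (2018) gave approximation schemes for storage and knapsack problems with independent coordinates. They enumerate a few dominant coordinates and treat the rest as Gaussian. Theorem 3.2 plays that role without independence or distinguished coordinates.

Kiyani et al. (2025) characterized the solution of (2) through one multiplier and a family of conditional Value-at-Risk problems, which can be enumerated when there are few actions. Hu et al. (2026) identified these problems as the obstacle in continuous decision spaces. Later work treats action-conditional guarantees (Zhu et al., 2026), other risk criteria (Wang & Dobriban, 2026), and learned polyhedral sets (Chen et al., 2026). We know of no earlier approximation scheme for (2) under general log-concave noise.

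Hall & Li (1993) showed that regressions on a high-dimensional projection are nearly linear for *most* directions. An optimizer may select an exceptional direction, so we need a statement about all of them. Describing a nonconvex function through the complexity of its gradients is an idea of Chatterjee & Dembo (2016) and Eldan (2018). Stein kernels were constructed under a Poincaré inequality by Courtade et al. (2019), and from moment maps by Fathi (2019). Ours must satisfy two dimension-free bounds at once. We build it from the proximal sampler (Lee et al., 2021; Chen et al., 2022) and the Gaussian interpolation used by Chatterjee (2009). We use the recent Kannan–Lovász–Simonovits (KLS) theorem as a black box. It was proved by Bizeul et al. (2026) using a criterion of Song and Zhang.

## 3 Prediction Set Optimization over a Finite Menu

### 3.1 Problem setup

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $B(v,t)$ for the closed ball with center $v$ and radius $t$.

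**Condition 3.1.** *The decision space $\mathcal Z$ is a nonempty compact convex subset of a Euclidean space. The loss is $\phi(y,z)=y^\top a(z)+c(z)$, with $a$ affine and $c$ convex and continuous.*

This covers the portfolio and battery problems of Hu et al. (2026).

We place the lower bound of the loss at zero and require $r\ge0$ in (2), as Kiyani et al. (2025) do in terms of utilities. Without a floor, one could announce an arbitrarily negative certificate with probability $\alpha$. Policies may be randomized, which can only lower the benchmark OPT. A prediction set $\mathcal U$ induces

$$z_{\mathcal U}\in\arg\min_{z\in\mathcal Z}\sup_{y\in\mathcal U}\phi(y,z),\qquad r_{\mathcal U}=\max\Big\{0,\ \sup_{y\in\mathcal U}\phi(y,z_{\mathcal U})\Big\}.$$

The empty set gives an arbitrary decision and the certificate zero.

In this section the covariate is fixed, and the label is $\mu+S\xi$ for a vector $\mu$, a matrix $S$, and a noise vector $\xi\sim\nu$ in $\mathbb R^q$.

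**Condition 3.2.** *The law $\nu$ has mean zero, identity covariance, and a density $e^{-V}$ such that $V+\beta|\cdot|^2/2$ is convex, where $\beta\ge0$ and $V$ may take the value $+\infty$. Moreover, $\operatorname{Var}g(\xi)\le\kappa\,\mathbb E|\nabla g(\xi)|^2$ for all locally Lipschitz $g\in L^2(\nu)$.*

The KLS theorem (Bizeul et al., 2026, Theorem 1.1) states that every log-concave law with mean zero and identity covariance satisfies this Poincaré inequality with an absolute constant $\kappa$. Thus **every log-concave label is covered, with $\beta=0$ and absolute constants.** The condition also admits multimodal laws, such as standardized mixtures of two unit Gaussians at bounded distance. Below, $\mathrm{poly}(\cdot)$ denotes a polynomial whose degree and coefficients depend only on $(\beta,\kappa)$.

Attaching a multiplier $\lambda$ to (1) separates (2) over covariates. At each covariate one must minimize the *priced cost*

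$$J_\lambda(z,r)=r+\lambda\,\mathbb P\{\phi(\mu+S\xi,z)>r\},\qquad z\in\mathcal Z,\ r\ge0.\tag3$$

### 3.2 Optimization with a menu of ellipsoids

We use only the ellipsoids $\mathcal E(v,t)=\mu+S\,B(v,t)$, which all have the shape of the covariance.

**Definition 3.1 (Menu).** *A finite set $\mathcal M\subset\mathbb R^q\times[0,\infty)$ is an $(\varepsilon,\bar\lambda)$-menu for $\nu$ if it has the following property. Take any $(\mathcal Z,\phi)$ satisfying Condition 3.1, any $(\mu,S)$ with $|S^\top a(z)|\le1$ on $\mathcal Z$, and any $\lambda\in[0,\bar\lambda]$. Then, however ties in $z_{\mathcal U}$ are broken, some $\mathcal U\in\{\emptyset\}\cup\{\mathcal E(v,t):(v,t)\in\mathcal M\}$ satisfies*

$$J_\lambda(z_{\mathcal U},r_{\mathcal U})\le\inf_{z\in\mathcal Z,\,r\ge0}J_\lambda(z,r)+\varepsilon+\lambda\pi,\qquad\pi=\sup_{z\in\mathcal Z}\mathbb P\{\phi(\mu+S\xi,z)<0\}.\tag4$$

The bound on $S^\top a(z)$ fixes the unit of loss: every decision has standard deviation at most one. For nonnegative losses $\pi=0$. We keep this term so that unbounded working models can be used in Section 4.

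**Algorithm 1** Menu search

1. **Input**: $(\mathcal Z,\phi)$, model $(\mu,S,\nu)$, accuracy $\varepsilon$, price $\lambda\le\bar\lambda$.
2. Build an $(\varepsilon,\bar\lambda)$-menu by Theorem 3.1.
3. Compute $(z_{\mathcal U},r_{\mathcal U})$ for the empty set and each ellipsoid of the menu.
4. Using independent draws of $\xi$, estimate all their violation probabilities to within $\varepsilon/\bar\lambda$, with joint confidence $1-\varepsilon/\bar\lambda$.
5. **Output**: the pair with the smallest estimated priced cost.

We count real arithmetic operations, singular value decompositions, random draws, and calls to a solver for the convex ellipsoidal CRO problem. *Sample access* provides independent draws from $\nu$. *Tilted access* also provides draws from

$$\nu_y(du)\propto e^{-|u-y|^2/(2\sigma^2)}\nu(du),\qquad\beta\sigma^2\le1/2.\tag5$$

These laws are log-concave, so standard samplers apply when the density can be evaluated (Lovász & Vempala, 2007).

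### 3.3 Theoretical results

A grid over all bounded centers has size exponential in $q$. The main theorem says that polynomially many centers are enough.

**Theorem 3.1 (Polynomial menus).** *Let $\nu$ satisfy Condition 3.2, and let $\varepsilon\in(0,1)$ and $\bar\lambda\ge1$. There is an $(\varepsilon,\bar\lambda)$-menu with*

$$|\mathcal M|\le(2q)^{\mathrm{poly}(\bar\lambda/\varepsilon)},\qquad\max_{(v,t)\in\mathcal M}(|v|+t)\le\mathrm{poly}(\bar\lambda/\varepsilon).$$

*With probability at least $1-\varepsilon/\bar\lambda$, such a menu can be computed*

*(a) from tilted access, in $(2q)^{\mathrm{poly}(\bar\lambda/\varepsilon)}$ steps;*

*(b) from sample access alone, in $(2q)^{C}$ steps, where $C$ depends only on $(\varepsilon,\bar\lambda,\beta,\kappa)$.*

The proof is in Appendix B, and its idea is as follows. At a minimizer of (3), let $\theta$ be the unit direction in which the loss is exposed to $\xi$. Let $p$ be the mean of $\xi$ on the boundary of the violation event. First-order optimality says that the decision minimizes the loss at the single noise value $p$. If $p=v+t\theta$ with $t\ge0$, it is therefore a CRO decision for $B(v,t)$.

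Stein's lemma suggests such a decomposition, in which $v$ is the error in that lemma. Second-order optimality in $r$ gives $t\ge0$. This is where the marginal form of (1) matters, since it makes $r$ a free variable in (3).

It remains to count the possible centers. Let $\mathcal F$ be the class of $f\in C^2(\mathbb R)$ with $|f|,|f'|,|f''|\le1$, and put

$$D(\theta,f)=\mathbb E[\xi f(\theta^\top\xi)]-\theta\,\mathbb Ef'(\theta^\top\xi).$$

This vector is zero for Gaussian noise.

**Theorem 3.2 (Stein's lemma in every direction).** *Let $\nu$ satisfy Condition 3.2 and let $\delta\in(0,1)$. There is a set $\mathcal N\subset B(0,\mathrm{poly}(1/\delta))$ of size $(2q)^{\mathrm{poly}(1/\delta)}$ such that*

$$\operatorname{dist}(D(\theta,f),\mathcal N)\le\delta\qquad\text{for all }|\theta|=1,\ f\in\mathcal F.$$

*With probability at least $1-\delta$, such a set can be computed in $(2q)^{\mathrm{poly}(1/\delta)}$ steps from tilted access, or in $(2q)^{C(\delta,\beta,\kappa)}$ steps from sample access.*

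The proof is in Appendix A.

**Remark 3.1.** *The exponent in Theorem 3.2 must grow polynomially. Take independent centered standard exponential coordinates and $\theta=\mathbf 1_I/\sqrt k$ with $|I|=k$. Then*

$$\mathbb E[(\xi_j-i\theta_j)e^{i\theta^\top\xi}]=-\frac{\theta_j^2}{1-i\theta_j}\,\mathbb Ee^{i\theta^\top\xi},$$

*so $D(\theta,\cos)=-(e^{-1/2}+o(1))\mathbf 1_I/k$ as $k\to\infty$. For large $q$ there are $q^{\Omega(k)}$ sets $I$ with pairwise overlaps at most $k/2$. Hence $q^{\Omega(1/\delta^2)}$ points are needed.*

**Remark 3.2.** *The near-optimal sets almost never contain the label. Condition 3.2 gives $\operatorname{Var}|\xi|^2\le4\kappa q$. If $S$ is invertible and $q\ge2(|v|+t)^2$, the coverage of $\mathcal E(v,t)$ is thus at most $16\kappa/q$. Hu et al. (2026, Proposition B.2) exhibit a dimension-free radius for Gaussian noise. Theorem 3.1 shows that such radii are globally near-optimal for every log-concave law, once the center may move.*

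## 4 Test-Time Decision with Finite-Sample Robustness and Global Optimality

We now restore the covariate. Let $(X_i,Y_i)_{i=1}^{n+1}$ be i.i.d. from an arbitrary law $P$, with conditional laws $P_x$. The first $n$ pairs are labeled data and the last is the test pair. A working model $Q_x$ has been fitted on separate data.

**Condition 4.1.** *Almost surely under $P$, $0\le\phi(Y,z)\le1$ for all $z\in\mathcal Z$. Each $Q_x$ is the law of $\mu(x)+S(x)\xi_x$, where $\xi_x$ satisfies Condition 3.2 with common constants and $|S(x)^\top a(z)|\le1$ on $\mathcal Z$.*

The noise law may vary with $x$. If it does not, one menu serves all covariates. The model error is $d_Q=\mathbb E[\mathrm{TV}(P_X,Q_X)]$, which the algorithm does not need to know.

After Algorithm 1, only the price remains to be learned. We solve the empirical CRC problem over mixtures of prices, which is a linear program.

**Algorithm 2** Calibrated menu search

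1. Set $\bar\lambda=2/\alpha$, $\varepsilon'=\varepsilon/8$, $m=\lceil\bar\lambda/\varepsilon'\rceil$, and $\Delta_n=\sqrt{\log(m+2)/(2n)}$.
2. For $0\le j\le m$, rule $j$ runs Algorithm 1 on $Q_x$ with accuracy $\varepsilon'$ and price $\lambda_j=j\bar\lambda/m$, and caps the certificate at one. Rule $m+1$ always announces the certificate one. All runs share one random seed, independent of the data.
3. If $\Delta_n>\alpha/2$, use rule $m+1$ and stop.
4. On the labeled data, compute the mean certificate $\hat r_j$ and the violation frequency $\hat p_j$ of each rule.
5. Find a probability vector $\omega$ minimizing $\sum_j\omega_j\hat r_j$ subject to $\sum_j\omega_j\hat p_j\le\alpha-\Delta_n$.
6. **Output**: the policy $(\hat z,\hat r)$ that applies a rule drawn from $\omega$.

**Theorem 4.1.** *Let $\alpha,\varepsilon\in(0,1)$. Under Conditions 3.1 and 4.1,*

$$\mathbb P\{\phi(Y_{n+1},\hat z(X_{n+1}))\le\hat r(X_{n+1})\}\ge1-\alpha,$$

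$$\mathbb E[\hat r(X_{n+1})]\le\mathrm{OPT}+\varepsilon+\frac{6(d_Q+\Delta_n)}{\alpha}.$$

*Both statements average over the data and the algorithm's randomness. The algorithm takes $n(2q)^{\mathrm{poly}(1/(\alpha\varepsilon))}$ steps with tilted access, and $n(2q)^{C(\alpha,\varepsilon,\beta,\kappa)}$ steps with sample access.*

The proof is in Appendix C. The benchmark OPT ranges over all measurable policies under the true law, at the exact level $1-\alpha$. The calibration error $\Delta_n$ involves neither the dimension nor a covering number.

**Remark 4.1.** *Suppose $Y=\mu(X)+S(X)\xi$, where $\mu$ and the invertible $S$ are known, and $\xi$ is independent of $X$ with an unknown log-concave law. Standardized residuals from a separate sample then provide sample access, and $d_Q=0$. No density has to be estimated.*

## 5 Computational Limits

The next result shows that both the accuracy parameter and an assumption on the noise are necessary.

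**Theorem 5.1.** *Fix $\alpha\in(0,1/2]$. Consider instances of (2) with no covariate, a polytope $\mathcal Z$, and losses in $[0,1]$ satisfying Condition 3.1.*

*(a) It is NP-hard to approximate OPT to within $q^{-16}$, even when $Y$ has an explicit log-concave density.*

*(b) For some $\varepsilon_0(\alpha)>0$, it is NP-hard to approximate OPT to within $\varepsilon_0$ when $Y$ is uniform on the standard basis vectors.*

The proof is in Appendix D. Averaging the certificates of a feasible near-optimal policy estimates OPT. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorem 4.1 has no version with running time polynomial in both $q$ and $1/\varepsilon$, and no version for arbitrary noise.

## 6 Conclusion and Discussion

Under log-concave noise, optimizing ellipsoids for robustness loses arbitrarily little against the best policy. For each fixed accuracy, it can be done globally in polynomial time. The covariance supplies the shape, and all remaining information about the noise enters through the center and the radius.

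The result is a complexity theorem. Its exponents are large and have not been optimized, and we do not propose the enumeration as a practical method. The guarantee is additive and concerns the marginal problem (2) with randomization. It does not cover deterministic Value-at-Risk minimization at a fixed covariate. Two questions remain open: whether sample access alone allows an exponent polynomial in $1/\varepsilon$, and what happens for losses nonlinear in the label.

## A Proof of Theorem 3.2

Set $\sigma=\min\{\delta/27,(2\beta)^{-1/2}\}$ and $\eta=\xi+\sigma G$, where $G$ is an independent standard Gaussian vector. Linear test functions show that $\kappa\ge1$. By tensorization, $\eta$ has Poincaré constant at most $\kappa+\sigma^2\le2\kappa$. A Poincaré inequality implies exponential tails, so for some $c=c(\kappa)>0$,

$$\mathbb Ee^{c|\theta^\top\xi|}\le2,\qquad\mathbb Ee^{c|\theta^\top\eta|}\le2\qquad(|\theta|=1).\tag6$$

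Write $\|g\|_H^2=\mathbb E[g(\eta)^2+|\nabla g(\eta)|^2]$.

### A.1 An approximate Stein kernel with two bounds

**Lemma A.1.** *There are a constant $L=\mathrm{poly}(1/\sigma)$ and a random $q\times q$ matrix $W$, jointly distributed with $\eta$, such that*

$$\|W\|\le L,\qquad\mathbb E\langle M,W\rangle^2\le L^2|M|^2\quad\text{for all matrices }M,$$

*and, for every $C^1$ function $g$ whose gradient has polynomial growth,*

$$\big|\mathbb E[\eta g(\eta)-\nabla g(\eta)-W\nabla g(\eta)]\big|\le4\sigma\|g\|_H.\tag7$$

*Proof.* **Step 1: a Markov operator.** The law of $\xi$ given $\eta=y$ is $\nu_y$ from (5). Put $\chi=(1-\beta\sigma^2)^{-1}\le e^{2\beta\sigma^2}$. The potential of $\nu_y$ is $(\chi\sigma^2)^{-1}$-strongly convex, so the Brascamp–Lieb inequality gives

$$\operatorname{Var}_{\nu_y}g\le\chi\sigma^2\,\mathbb E_{\nu_y}|\nabla g|^2.\tag8$$

Define $\bar h(u)=\mathbb Eh(u+\sigma G)$ and $Th(y)=\int\bar h\,d\nu_y$. Then $\mathbb E[Th(\eta)g(\eta)]=\mathbb E[\bar h(\xi)\bar g(\xi)]$. Hence $T$ is self-adjoint and positive semidefinite on $L^2(\eta)$, and

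$$\mathbb E[(h-Th)(\eta)\,g(\eta)]=\mathbb E\operatorname{Cov}(h(\eta),g(\eta)\mid\xi).\tag9$$

For bounded $h$ we have $\sigma\nabla\bar h(u)=\mathbb E[Gh(u+\sigma G)]$. Bessel's inequality gives $\sigma^2|\nabla\bar h(\xi)|^2\le\operatorname{Var}(h(\eta)\mid\xi)$. By Condition 3.2,

$$\operatorname{Var}\bar h(\xi)\le\kappa\sigma^{-2}\big(\operatorname{Var}h(\eta)-\operatorname{Var}\bar h(\xi)\big).$$

So $T$ has norm at most $\kappa/(\kappa+\sigma^2)$ on mean-zero functions. With $N=\lceil2\kappa\sigma^{-2}\log(1/\sigma)\rceil$, the norm of $T^N$ on that subspace is at most $\sigma$.

**Step 2: regularity of the iterates.** Let $m_0(y)=y$ and $m_k=Tm_{k-1}$ coordinatewise, and let $\partial m_k$ denote the Jacobian. We claim that

$$\|\partial m_k\|\le\chi^k,\qquad|\nabla\langle M,\partial m_k\rangle|\le2\chi^{k+1}|M|/\sigma.\tag{10}$$

This is clear for $k=0$. For $k\ge1$, the map $\psi=\bar m_{k-1}$ is $\chi^{k-1}$-Lipschitz by induction. Let $u\sim\nu_y$, and let $\tilde u$ and $\tilde\psi$ be the centered versions of $u$ and $\psi(u)$. By (8), their covariances are at most $\chi\sigma^2I$ and $\chi^{2k-1}\sigma^2I$.

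The laws $\nu_y$ form an exponential family with natural parameter $y/\sigma^2$. Differentiating under the integral gives, for a unit vector $e$,

$$\partial m_k(y)=\sigma^{-2}\mathbb E_{\nu_y}[\tilde\psi\tilde u^\top],\qquad e^\top\nabla\langle M,\partial m_k(y)\rangle=\sigma^{-4}\mathbb E_{\nu_y}[(\tilde\psi^\top M\tilde u)(e^\top\tilde u)].$$

Cauchy–Schwarz gives the first bound in (10). For the second, (8) yields

$$\operatorname{Var}_{\nu_y}(\tilde\psi^\top M\tilde u)\le\chi\sigma^2\,\mathbb E_{\nu_y}|(\partial\psi)^\top M\tilde u+M^\top\tilde\psi|^2\le4\chi^{2k}\sigma^4|M|^2.$$

Cauchy–Schwarz now bounds the directional derivative by $2\chi^{k+1/2}|M|/\sigma$. This proves (10).

Define

$$\tau=\sigma^2\sum_{k=0}^{N-1}\partial m_k,\qquad A=N\sigma^2\chi^N\le3\big(2\kappa\log(1/\sigma)+1\big)\sigma^{-4\beta\kappa}.$$

By (10) and the Poincaré inequality for $\eta$,

$$\|\tau\|\le A,\qquad\operatorname{Var}\langle M,\tau(\eta)\rangle\le8\kappa A^2\sigma^{-2}|M|^2.\tag{11}$$

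**Step 3: the identity.** Let $s$ be uniform on $[0,1]$, let $G'$ be a fresh standard Gaussian vector, and put $G_s=sG+\sqrt{1-s^2}\,G'$. The Gaussian covariance identity states that $\operatorname{Cov}(h(G),g(G))=\mathbb E[\nabla h(G_s)^\top\nabla g(G)]$. The vector $\eta'=\xi+\sigma G_s$ has the law of $\eta$. Apply the identity inside (9) to the coordinates of $m_k$, and sum over $k<N$:

$$\mathbb E[\eta g(\eta)]=\mathbb E[\tau(\eta')\nabla g(\eta)]+\mathbb E[m_N(\eta)g(\eta)].$$

For unit $e$, Step 1 gives $\|e^\top m_N(\eta)\|_{L^2}\le\sigma\sqrt{1+\sigma^2}$. The last term therefore has norm at most $\sigma\sqrt{1+\sigma^2}\,\|g(\eta)\|_{L^2}$. Taking $g$ linear shows that $\|\mathbb E\tau(\eta)-I\|\le3\sigma$.

Put $W=\tau(\eta')-\mathbb E\tau(\eta)$. The left side of (7) is at most $2\sigma\|g(\eta)\|_{L^2}+3\sigma\|\nabla g(\eta)\|_{L^2}\le4\sigma\|g\|_H$. By (11), the other two claims hold with $L=3\sqrt\kappa A/\sigma$. $\square$

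### A.2 From the two bounds to a small net

Call a positive semidefinite quadratic form $\Gamma$ on $q\times q$ matrices *$L$-tame* if

$$\Gamma(M)\le L^2|M|^2,\qquad\sum_{i=1}^q\Gamma(e_i\theta^\top)\le L^2|\theta|^2\qquad\text{for all }M,\theta,$$

where $e_i$ are the basis vectors. Write $\Gamma(M)=\sum_{j=1}^{q^2}\langle M,B_j\rangle^2$, and define

$$K_\Gamma=\operatorname{conv}\Big\{\sum_jx_jB_j\theta:\ |x|\le1,\ |\theta|\le1\Big\}.$$

Its support function is $h_\Gamma(y)=\max_{|\theta|\le1}\Gamma(y\theta^\top)^{1/2}$, so $K_\Gamma\subset B(0,L)$.

If $\Gamma(M)=\mathbb E\langle M,W\rangle^2$ for a random matrix $W$ on any probability space, Cauchy–Schwarz gives

$$\mathbb E[\zeta W\theta]\in\|\zeta\|_{L^2}K_\Gamma\qquad\text{for scalar random }\zeta\text{ and }|\theta|\le1.\tag{12}$$

For the matrix of Lemma A.1, this form is $L$-tame. We denote it by $\Gamma_W$.

**Lemma A.2.** *Given an $L$-tame form with $L\ge1$, one can compute in $(2q)^{\mathrm{poly}(L/\sigma)}$ steps a subset of $K_\Gamma$ that is a $3\sigma$-net of $K_\Gamma$ with probability at least $1-\sigma$.*

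*Proof.* Let $C(y)$ be the $q^2\times q$ matrix with rows $y^\top B_j$, and put $C_i=C(e_i)$. Then $h_\Gamma(y)=\|C(y)\|$. A top singular pair of $C(y)$ yields a maximizer $v(y)$ of $y^\top v$ over $K_\Gamma$.

The second tameness bound says $\|\sum_iC_i^\top C_i\|\le L^2$. The matrix $\sum_iC_iC_i^\top$ is the Gram matrix of the $B_j$, so its norm is at most $L^2$ by the first bound. Under these two bounds, the inequality for matrix Gaussian series (Tropp, 2015, Theorem 4.1.1) states that

$$\mathbb Eh_\Gamma(G)=\mathbb E\Big\|\sum_iG_iC_i\Big\|\le\bar w:=L\sqrt{2\log(q^2+q)}.$$

We next use a Gaussian shift, as in the standard proof of the dual Sudakov inequality. Fix a unit vector $e$, and put $s=2\bar w/\sigma$ and $y=se+G$. The inequality $y^\top v(y)\ge y^\top v(e)$ gives

$$0\le s\big(h_\Gamma(e)-e^\top v(y)\big)\le h_\Gamma(G)-G^\top v(e).$$

By Markov's inequality, $e^\top v(y)\ge h_\Gamma(e)-\sigma$ with probability at least $1/2$. The likelihood ratio of $se+G$ with respect to $G$ has second moment $\exp(s^2)$. By Cauchy–Schwarz,

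$$\mathbb P\{e^\top v(G)\ge h_\Gamma(e)-\sigma\}\ge\tfrac14\exp(-s^2)=\tfrac14(q^2+q)^{-8L^2/\sigma^2}.$$

Draw $n_1=\lceil4\exp(s^2)\{q\log(1+4L/\sigma)+\log(1/\sigma)\}\rceil$ independent copies of $v(G)$, and let $K'$ be their convex hull. Take a union bound over a $\sigma/(2L)$-net of the unit sphere of size at most $(1+4L/\sigma)^q$. With probability at least $1-\sigma$, the support functions of $K'$ and $K_\Gamma$ differ by at most $\sigma$ on this net. Both are $L$-Lipschitz, so $K_\Gamma\subset K'+B(0,2\sigma)$.

Finally we use Maurey's argument. A point of $K'$ is the mean of a distribution on the sampled points. The average of $k=\lceil L^2/\sigma^2\rceil$ independent draws from that distribution has mean squared error at most $\sigma^2$. Hence the at most $n_1^k$ averages of $k$ sampled points form the required net. $\square$

### A.3 Existence, and construction from tilted access

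Fix $|\theta|=1$ and $f\in\mathcal F$, and let $g(y)=f(\theta^\top y)$. Then $\|g\|_H\le\sqrt2$. Both $f$ and $f'$ are bounded by one and 1-Lipschitz, and $\xi$ and $G$ have identity covariance. Therefore

$$|D(\theta,f)-\mathbb E[\eta g(\eta)-\nabla g(\eta)]|\le3\sigma.\tag{13}$$

By (7) and (12), $D(\theta,f)$ lies within $9\sigma$ of $K_{\Gamma_W}$. Lemma A.2 proves the existence claim.

To compute the net we estimate $\Gamma_W$, which is the covariance form of $\tau(\eta)$. Draw $y_0$ from the law of $\eta$. Run the chain $u_k\sim\nu_{y_k}$, $y_{k+1}=u_k+\sigma G^{(k)}$, with fresh Gaussian vectors $G^{(k)}$. Also draw $u_0'\sim\nu_{y_0}$, independently of the chain given $y_0$. By the formula for $\partial m_k$ in Step 2,

$$\hat\tau=\sigma^2I+\sum_{k=1}^{N-1}y_k(u_0-u_0')^\top\qquad\text{satisfies}\qquad\mathbb E[\hat\tau\mid y_0]=\tau(y_0).$$

The tensor product of two conditionally independent copies is unbiased for $\mathbb E[\tau(\eta)\otimes\tau(\eta)]$. Each $y_k$ has the law of $\eta$, and $u_0,u_0'$ have law $\nu$. By (6), the entries of $\hat\tau$ have fourth moments at most $C(\kappa)N^4$.

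By Chebyshev's inequality, $\mathrm{poly}(q/\sigma)$ repetitions estimate the matrix of $\Gamma_W$ to Frobenius error $\sigma^2/q$, with probability at least $1-\sigma$. Projection onto the positive semidefinite cone does not increase this error. The resulting form $\hat\Gamma$ is $2L$-tame, and $|h_{\hat\Gamma}-h_{\Gamma_W}|\le\sigma$ on the unit sphere. Applying Lemma A.2 to $\hat\Gamma$ gives total error $13\sigma\le\delta$, with failure probability at most $2\sigma$.

### A.4 Construction from sample access

The kernel can no longer be simulated, but its existence makes a convex program feasible.

**Polynomial approximation.** There are constants $d$ and $C_0$, depending only on $(\sigma,\kappa)$, with the following property. For every $g$ as in A.3, there is a polynomial $p(y)=P_0(\theta^\top y)$ of degree at most $d$ with

$$\|g-p\|_H\le\sigma,\qquad|p|\le C_0,\tag{14}$$

where $|p|$ is the Euclidean norm of the monomial coefficients.

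To see this, consider pairs consisting of a law on $\mathbb R$ satisfying the exponential bound (6), and a 1-Lipschitz function bounded by one. These pairs form a compact space under weak and locally uniform convergence. Polynomials are dense in $L^2$ of each such law. The $L^2$ error of a fixed polynomial is continuous on this space, by uniform integrability. So a fixed finite list of polynomials approximates every $f'$, under the law of every $\theta^\top\eta$, to within $\sigma/\sqrt{2\kappa+1}$.

Let $P_0$ be the primitive of the approximating polynomial for which $\mathbb E(g-p)(\eta)=0$. Its coefficients are uniformly bounded by (6). The Poincaré inequality gives the first part of (14). The second follows because the coefficient vector of $(\theta^\top y)^k$ has squared norm at most $k!$.

**The program.** Draw $\eta_1,\dots,\eta_{n_0}$, and write $\hat{\mathbb E}$ for the average over the sample index. Put $\mathcal Q(p)=\hat{\mathbb E}[p^2+|\nabla p|^2]+|p|^2/C_0^2$. Find matrices $W_1,\dots,W_{n_0}$ such that

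$$\|W_i\|\le2L,\qquad\hat\Gamma(M):=\hat{\mathbb E}\langle M,W\rangle^2\le4L^2|M|^2,\qquad\big|\hat{\mathbb E}[\eta p-\nabla p-W\nabla p]\big|\le7\sigma\sqrt{\mathcal Q(p)},$$

for all $M$ and all polynomials $p$ of degree at most $d$. Each constraint bounds the operator norm of a matrix affine in $(W_i)$, so this is a semidefinite program.

For feasibility, pair each $\eta_i$ with a matrix $W_i$ distributed as in Lemma A.1. The linear maps and quadratic forms below have $(2q)^{O(d+1)}$ entries. Each entry is an average of terms whose variance is bounded independently of $q$. For $n_0=(2q)^{C(\sigma,\beta,\kappa)}$, Chebyshev's inequality thus gives the following for all $p$ and $M$, with probability at least $1-\sigma$:

- $\hat{\mathbb E}[\eta p-\nabla p]$ and $\hat{\mathbb E}[W\nabla p]$ are each within $\sigma|p|/C_0$ of their expectations;
- $\hat{\mathbb E}[p^2+|\nabla p|^2]$ is within $|p|^2/C_0^2$ of $\|p\|_H^2$;
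- $\hat\Gamma(M)\le2L^2|M|^2$.

By (7), these matrices satisfy the constraints with the smaller constants $L$, $2L^2$ and $6\sigma$. This slack lets the ellipsoid method find a feasible point in time polynomial in $q$.

**Any feasible point suffices.** Take $p$ from (14). Then $\|p\|_H\le2$ and $\mathcal Q(p)\le6$. By (12) for the empirical measure, $\hat{\mathbb E}[W\nabla p]\in3K_{\hat\Gamma}=K_{9\hat\Gamma}$. Using in turn (13), (14), the first item above, and the last constraint,

$$|D(\theta,f)-\hat{\mathbb E}[W\nabla p]|\le3\sigma+2\sigma+\sigma+7\sqrt6\,\sigma\le24\sigma.$$

The form $9\hat\Gamma$ is $6L$-tame. Lemma A.2 gives total error $27\sigma\le\delta$, with failure probability at most $2\sigma$. The size of the net does not depend on $d$. $\square$

## B Proof of Theorem 3.1

### B.1 The menu

Set

$$\gamma=\varepsilon/4,\qquad t_0=\sqrt{4\bar\lambda/\varepsilon},\qquad s=\varepsilon/(8t_0).$$

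Fix a nondecreasing $F\in C^3(\mathbb R)$ equal to $0$ on $(-\infty,-2\gamma]$ and to $1$ on $[-\gamma,\infty)$. We may assume its first three derivatives are bounded by $C\gamma^{-3}$ for an absolute $C\ge1$. Put

$$R=C\gamma^{-3}\bar\lambda/s,\qquad\delta=\frac{\varepsilon\gamma^3}{400\bar\lambda R^2}.$$

Let $\mathcal N$ come from Theorem 3.2 at accuracy $\delta/R$, and define

$$\mathcal M=\{(0,t_0)\}\ \cup\ \Big(R\mathcal N\times\big(\delta\mathbb Z\cap[0,R+1]\big)\Big).$$

The claims on size, radius, running time and success probability follow from Theorem 3.2. It remains to prove (4).

Write the loss as $\ell(z)=\xi^\top w(z)+b(z)$, where $w(z)=S^\top a(z)$ is affine and $b(z)=\mu^\top a(z)+c(z)$ is convex. The worst-case loss over $\mathcal E(v,t)$ is

$$h_{v,t}(z)=b(z)+v^\top w(z)+t|w(z)|.$$

Let $J^{\mathcal M}$ be the smallest priced cost among the empty set and the ellipsoids of the menu. The empty set gives $J^{\mathcal M}\le\lambda$.

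### B.2 Decisions with small variance

**Lemma B.1.** *If $|w(z)|\le s$ and $r\ge0$, then $J^{\mathcal M}\le J_\lambda(z,r)+\varepsilon/2$.*

*Proof.* If $r<b(z)-t_0s$, Chebyshev's inequality gives $J_\lambda(z,r)\ge\lambda(1-t_0^{-2})\ge\lambda-\varepsilon/4$, and the empty set suffices.

Otherwise $h_{0,t_0}(z)\le r+2t_0s$. The certificate of $\mathcal E(0,t_0)$ is then at most $r+\varepsilon/4$. Its violation probability is at most $t_0^{-2}=\varepsilon/(4\bar\lambda)$, again by Chebyshev's inequality. $\square$

### B.3 A smoothed optimum is an ellipsoidal CRO decision

Fix a competitor $(z_1,r_1)$ with $r_1\ge0$. By Lemma B.1, we may assume $|w(z_1)|>s$. On the set $\{(z,r):z\in\mathcal Z,\ |w(z)|\ge s,\ r\ge0\}$, define

$$\tilde J(z,r)=r+\lambda\,\mathbb EF\Big(\frac{\ell(z)-r}{|w(z)|}\Big)\ \ge\ J_\lambda(z,r).$$

This function is continuous and at least $r$, so it has a minimizer $(z^\circ,r^\circ)$, with value $\tilde J^\circ$. Evaluating it at $(z_1,r_1+2\gamma|w(z_1)|)$ gives

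$$\tilde J^\circ\le J_\lambda(z_1,r_1)+\varepsilon/2.$$

Since the competitor is arbitrary, (4) follows once we show

$$J^{\mathcal M}\le\tilde J^\circ+\varepsilon/2+\lambda\pi.\tag{15}$$

Write $w^\circ=w(z^\circ)$ and $b^\circ=b(z^\circ)$. If $r^\circ=0$, then $\tilde J^\circ\ge\lambda\mathbb P\{\ell(z^\circ)\ge0\}\ge\lambda(1-\pi)$, and the empty set gives (15). If $|w^\circ|=s$, Lemma B.1 gives (15). Assume from now on that $r^\circ>0$ and $|w^\circ|>s$, and put

$$\theta=\frac{w^\circ}{|w^\circ|},\qquad\rho=\frac{r^\circ-b^\circ}{|w^\circ|},\qquad\Lambda=\frac{\lambda}{|w^\circ|},\qquad u=\theta^\top\xi-\rho.$$

The first- and second-order conditions in $r$ are

$$\Lambda\,\mathbb EF'(u)=1,\qquad\mathbb EF''(u)\ge0.\tag{16}$$

Define

$$v=\Lambda\,\mathbb E[\xi F'(u)-\theta F''(u)],\qquad t=\Lambda\,\mathbb E[F''(u)-uF'(u)].$$

The function $f=\Lambda F'(\cdot-\rho)/R$ belongs to $\mathcal F$, and $v=R\,D(\theta,f)$. Thus $|v|\le2R$, and $v$ is within $\delta$ of $R\mathcal N$. Since $F'\ge0$ is supported in $[-2\gamma,-\gamma]$, (16) gives

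$$\gamma\le t\le R+1.$$

Let $p=v+t\theta=\Lambda\,\mathbb E[(\xi-u\theta)F'(u)]$. By (16), $p^\top\theta=\rho$. Therefore

$$h_{v,t}(z^\circ)=b^\circ+p^\top w^\circ=r^\circ.\tag{17}$$

The function $\Psi(w,b)=\lambda\,\mathbb EF((\xi^\top w+b-r^\circ)/|w|)$ is nondecreasing in $b$. It is differentiable at $(w^\circ,b^\circ)$, with gradient $(p,1)$. Take any $z\in\mathcal Z$ and let $z_\tau=z^\circ+\tau(z-z^\circ)$. For small $\tau>0$ we still have $|w(z_\tau)|>s$. Optimality of $z^\circ$ and convexity of $b$ give

$$\Psi(w^\circ,b^\circ)\le\Psi(w(z_\tau),b(z_\tau))\le\Psi\big(w^\circ+\tau(w(z)-w^\circ),\ b^\circ+\tau(b(z)-b^\circ)\big).$$

Differentiating at $\tau=0$ and using (17), we obtain $b(z)+p^\top w(z)\ge r^\circ$. Equivalently,

$$h_{v,t}(z)\ge r^\circ+t\big(|w(z)|-\theta^\top w(z)\big)\qquad\text{for all }z\in\mathcal Z.\tag{18}$$

### B.4 Rounding to the menu

Choose $(\hat v,\hat t)\in\mathcal M$ with $|\hat v-v|\le\delta$ and $t-2\delta\le\hat t\le t-\delta$. Then

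$$h_{v,t}(z)-3\delta|w(z)|\le h_{\hat v,\hat t}(z)\le h_{v,t}(z).\tag{19}$$

Let $\hat z$ be any minimizer of $h_{\hat v,\hat t}$. By (17) and (19), $h_{\hat v,\hat t}(\hat z)\le r^\circ$. So the certificate of $\mathcal E(\hat v,\hat t)$ is at most $r^\circ$.

If $w(\hat z)=0$, this certificate is never violated and (15) holds. Otherwise let $\hat\theta=w(\hat z)/|w(\hat z)|$. Combining (18) and (19) at $\hat z$, and dividing by $|w(\hat z)|$, gives $t(1-\theta^\top\hat\theta)\le3\delta$. Hence

$$|\hat\theta-\theta|^2\le6\delta/\gamma.$$

Since $v^\top\theta+t=\rho$, a violation implies

$$\hat\theta^\top\xi>\hat v^\top\hat\theta+\hat t\ge\rho-2R\sqrt{6\delta/\gamma}-3\delta\ge\rho-\gamma/2.$$

In that case either $u\ge-\gamma$ or $(\hat\theta-\theta)^\top\xi>\gamma/2$. The first event has probability at most $\mathbb EF(u)$. The second has probability at most $24\delta/\gamma^3$, by Chebyshev's inequality. Consequently

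$$J^{\mathcal M}\le r^\circ+\lambda\,\mathbb EF(u)+24\bar\lambda\delta/\gamma^3\le\tilde J^\circ+\varepsilon/2.$$

This proves (15). $\square$

## C Proof of Theorem 4.1

If $\Delta_n>\alpha/2$, both bounds are trivial. Otherwise, condition on the seed, so that the rules are fixed. Let $\bar r_j$ and $p_j$ be the expected certificate and the violation probability of rule $j$ under $P$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables show that each of

$$\max_j(\bar r_j-\hat r_j),\quad\max_j(\hat r_j-\bar r_j),\quad\max_j(p_j-\hat p_j),\quad\max_j(\hat p_j-p_j)\tag{20}$$

has expectation at most $\Delta_n$. All four are nonnegative because of rule $m+1$, which also makes the linear program feasible.

**Robustness.** The violation probability at the test point is

$$\mathbb E\sum_j\omega_jp_j\le\alpha-\Delta_n+\mathbb E\max_j(p_j-\hat p_j)\le\alpha.$$

**Quality of the rules.** Call the seed *good at $x$* if Steps 2 and 4 of Algorithm 1 succeed for $Q_x$. This event does not depend on the price, and for each $x$ it has probability at least $1-2\varepsilon'/\bar\lambda$. Let $d(x)=\mathrm{TV}(P_x,Q_x)$. True losses are nonnegative, so the term $\pi$ for $Q_x$ is at most $d(x)$.

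For a good seed, (4) shows that Algorithm 1 minimizes the priced cost under $Q_x$ to within $3\varepsilon'+\bar\lambda d(x)$. It therefore minimizes the priced cost under $P_x$ to within $3\varepsilon'+3\bar\lambda d(x)$. Capping the certificate at one does not increase the latter cost. For any seed, the capped output has priced cost at most $2\bar\lambda$.

Integrate over $X$ and compare with any policy satisfying (1). Simultaneously for all $j\le m$,

$$\bar r_j+\lambda_j(p_j-\alpha)\le\mathrm{OPT}+3\varepsilon'+3\bar\lambda d_Q+2\bar\lambda\,\mathbb P\{\text{seed not good at }X\mid\text{seed}\}.\tag{21}$$

The last term has expectation at most $4\varepsilon'$.

**Optimality.** By linear programming duality,

$$\sum_j\omega_j\hat r_j=\max_{\lambda\ge0}\ \min_j\{\hat r_j+\lambda(\hat p_j-\alpha+\Delta_n)\}.$$

This value is nonnegative, and the term $j=m+1$ equals $1-\lambda(\alpha-\Delta_n)$. So a maximizer lies in $[0,\bar\lambda]$. Choose $j\le m$ with $\lambda_j$ within $\varepsilon'$ of it. Then

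$$\sum_i\omega_i\hat r_i\le\hat r_j+\lambda_j(\hat p_j-\alpha)+\bar\lambda\Delta_n+\varepsilon'.$$

Taking expectations and using (20) and (21),

$$\mathbb E[\hat r(X_{n+1})]\le\mathrm{OPT}+8\varepsilon'+3\bar\lambda d_Q+(2+2\bar\lambda)\Delta_n\le\mathrm{OPT}+\varepsilon+6(d_Q+\Delta_n)/\alpha.$$

Step 4 of Algorithm 1 needs $O((\bar\lambda/\varepsilon')^2\log(\bar\lambda|\mathcal M|/\varepsilon'))$ draws, by Hoeffding's inequality. The running time now follows from Theorem 3.1. $\square$

## D Proof of Theorem 5.1

### D.1 Log-concave noise

Take a 3-SAT formula with $k$ variables, where $k$ is large. Represent its literals by $\pm z_i$. Let $\mathcal Z$ consist of the points of $[-1,1]^k$ at which the three literals of every clause sum to at least $-1$. It contains the origin. Put $M^*=\max_{\mathcal Z}|z|^2$.

If the formula is satisfiable, then $M^*=k$. If some $z\in\mathcal Z$ has all $|z_i|>1/3$, its signs satisfy every clause. So an unsatisfiable formula has $M^*\le k-8/9$.

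**The instance.** Put $T=k^3$, $h=T^{-3}$ and $b=(T+1)hk=o(1/T)$. Let $U$ be uniform on $[-1,1]^k$. Let $R$ be independent of $U$, with density $f(\rho)\propto\rho^ke^{-(k+1)\rho/T}$ on $[T,T+1]$ and distribution function $H$.

The label is $Y=(R,RU)\in\mathbb R^{k+1}$. Its density is proportional to $e^{-(k+1)y_0/T}$ on the convex set $\{(y_0,y'):T\le y_0\le T+1,\ \max_i|y_i'|\le y_0\}$, so it is log-concave. The loss

$$\phi(Y,z)=R(1+hz^\top U)-T+b$$

satisfies Condition 3.1 and lies in $[0,2]$. We halve it at the end. A certificate $r\ge0$ corresponds to $\rho=r+T-b\ge T-b$, and it holds with probability

$$\Pi(z,\rho)=\mathbb E\,H\Big(\frac{\rho}{1+hz^\top U}\Big).$$

**Expansion.** Implied constants below depend only on $\alpha$. On $[T,T+1]$ we have $-2/T\le(\log f)'\le-1/T$. Hence $f=1+O(1/T)$ and $f'\le-1/(2T)$.

For $\rho\in[T+b,T+1-b]$ and $|x|\le hk$, the point $y=\rho/(1+x)$ lies in $[T,T+1]$, and

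$$\frac{d^2}{dx^2}H\Big(\frac\rho{1+x}\Big)=\frac{yf(y)\,(2+k-(k+1)y/T)}{(1+x)^2}=T(1+O(k^{-2})).$$

The variable $hz^\top U$ has mean zero and variance $h^2|z|^2/3$. Taylor's formula gives, for these $\rho$,

$$\Pi(z,\rho)=H(\rho)+\tfrac16Th^2|z|^2(1+O(k^{-2})).\tag{22}$$

Let $\rho_0=H^{-1}(1-\alpha)=T+1-\alpha+O(1/T)$, and let $l$ be the tangent line to $H$ at $\rho_0$. On $[T,T+1]$ we have $l(\rho)-H(\rho)\ge(\rho-\rho_0)^2/(4T)$. This handles the values of $\rho$ outside the range of (22):

- For $|\rho-T|\le b$, we have $\Pi(z,\rho)\le H(T+2b)\le4b\le l(\rho)$.
- For $\rho\ge T+1-b$, we have $\Pi(z,\rho)\le1\le l(\rho)$.

With $E=Th^2M^*/6$, every admissible pair therefore satisfies $\Pi(z,\rho)\le l(\rho)+E(1+O(k^{-2}))$.

**The value.** Since $l$ is affine, every randomized policy satisfying (1) has $\mathbb E\rho\ge\rho_0-E(1+O(k^{-2}))$. Conversely, by (22), a maximizer of $|z|$ with $\rho=\rho_0-E(1-Ck^{-2})$ satisfies (1) for a large constant $C$. Since $Th^2=k^{-15}$,

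$$\mathrm{OPT}=\rho_0-T+b-\tfrac16k^{-15}\big(M^*+O(1/k)\big).$$

The number $\rho_0$ can be computed to any inverse-polynomial accuracy by one-dimensional quadrature and bisection. After halving the loss, an estimate of OPT to within $(k+1)^{-16}$ determines $M^*$ to within $O(1/k)$. This decides satisfiability.

### D.2 General noise

Take a cubic graph on $q$ vertices, and let $\tau\in[1/2,1]$ be the fraction of vertices in a minimum vertex cover. Let $Y$ be uniform on the basis vectors, let $\phi(y,z)=y^\top z$, and let

$$\mathcal Z=\{z\in[0,1]^q:z_i+z_j\ge1\text{ for every edge }ij\}.$$

If $r<1/2$, then $\{i:z_i>r\}$ is a vertex cover, so the violation probability is at least $\tau$. A feasible policy thus has $\mathbb P\{r<1/2\}\le\alpha/\tau$, and so $\mathbb Er\ge(1-\alpha/\tau)/2$.

This bound is attained. With probability $\alpha/\tau$, use the indicator of a minimum cover and $r=0$. Otherwise use $z\equiv1/2$ and $r=1/2$. Hence $\mathrm{OPT}=(1-\alpha/\tau)/2$.

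Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant factor greater than one (Alimonti & Kann, 2000). Since $\tau\ge1/2$, the claim follows. $\square$
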